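# Learning Curves of the DLMS Algorithm for Arbitrary Bounded Stationary Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the error of the Delayed LMS (DLMS) algorithm at each iteration without assuming that the input is independent, mixing or persistently exciting. The input need only be stationary with $\|X(n)\|^2\le K$. Given the input, the noise has mean zero and covariance at most $\sigma^2I$. The step sizes are at most $1/(2(2d+1)K)$, where $d$ is the delay. Let $\mu(n)=a/(n+n_0)^\gamma$ with $0\le\gamma\le1$, let the initial weight error be at most $B$, and let $\mu(1)\sigma^2\le B^2$. We prove that the worst excess mean square error of a filter with $N$ weights at iteration $n$ is, within absolute constants,

$$B^2\min\Big\{K,\frac{N}{n\mu(n)}\Big\}+\sigma^2K\mu(n).$$

The factor $N$ appears for every nonincreasing step sequence. A step size that rises geometrically up to a prescribed iteration $n$ replaces it by $\ln n$, even in infinite dimension. We also bound the noise in the weights in terms of the input eigenvalues alone.

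## I. Introduction

A decoder or a pipeline inside the adaptation loop delays the error signal and turns the LMS algorithm into the DLMS algorithm. Its user wants to know how large the error will be after a given number of iterations. The classical analyses of Kabal [2] and of Long, Ling and Proakis [3] rest on the independence assumption, which real inputs seldom satisfy.

Ahn [1] removed that assumption. For the step size $a/n$ he obtained almost-sure convergence from bounded inputs, a law of large numbers and the deterministic mixing condition of Weiss and Mitra [4]. Györfi [5] had treated ergodic data without delay. These results give no rate, and the learning curves in [1] are simulated. The ergodic theorem itself has no universal rate [6], so one might expect that any bound on the learning curve must quantify the dependence of the input.

The bounds known to us do so. Varre, Pillaud-Vivien and Flammarion [7] obtain a dimension-free rate $\ln n/n$ for noiseless independent data. The bounds for Markov data depend on a mixing time or on mixing coefficients, both without delay [8], [10] and with delay [9]. Those for cyclic data depend on the period [11]. The energy bounds of Cesa-Bianchi, Long and Warmuth [12] and of Hassibi, Sayed and Kailath [13] hold for every input sequence, but they control only the sum of the squared errors over time.

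The purpose of this paper is to show that stationarity alone controls every point of the learning curve. Our standing assumptions are a bounded stationary input, noise with zero mean and bounded covariance given the input, and steps at most $1/(2(2d+1)K)$. Under them we prove the following.

- For power-law steps, the error at iteration $n$ has a bound that depends on the input only through its eigenvalues (Theorem 1).
- This bound has the exact worst-case order when $\mu(1)\sigma^2\le B^2$. Its transient term carries a factor $N$, which the time-averaged bounds lack and which no nonincreasing step sequence removes (Theorem 2).
- A step size that increases up to a prescribed iteration gives a dimension-free bound there. Without noise, the rate $\ln n/n$ then holds for every bounded stationary input (Theorem 3).
- For power-law steps, the weights forget each noise sample at a universal rate. This rate is sharp for every input spectrum of trace at most $K/2$ (Theorem 4).

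To our knowledge these results are new even for $d=0$. The upper bounds cover tapped delay lines. The inputs built for the lower bounds are general vector sequences.

## II. Formulation of the Problem

The input $X(n)$ and the weight vector $W(n)$ lie in a real separable Hilbert space of dimension $N\le\infty$. The desired signal is

$$u(n)=\langle X(n),W_{opt}\rangle+v(n).$$

Starting from a deterministic $W(1)$, the DLMS algorithm with delay $d\ge0$ computes

$$e(n)=u(n)-\langle X(n),W(n)\rangle,\qquad W(n+1)=W(n)+\mu(n-d)e(n-d)X(n-d),\tag{1}$$

with no update for $n\le d$. Its learning curve is the excess mean square error

$$J(n)=E\{e(n)-v(n)\}^2=E\langle X(n),W(n)-W_{opt}\rangle^2.\tag{2}$$

Write $k\prec n$ for $k<n-d$. Put $h=W_{opt}-W(1)$ and $z(k)=v(k)+\langle X(k),h\rangle$. Then (1) becomes

$$W(n)=W(1)+\sum_{1\le k\prec n}\mu(k)e(k)X(k),\qquad e(n)=z(n)-\sum_{1\le k\prec n}\mu(k)\langle X(n),X(k)\rangle e(k).\tag{3}$$

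To solve (3), take any vectors $x_1,x_2,\dots$ and steps $\nu_1,\nu_2,\dots$, and define the impulse response

$$g(m,l)=\sum_{r\ge0}\ \sum_{l=l_0\prec\cdots\prec l_r\le m}(-1)^r\Big(\prod_{i=1}^r\nu_{l_i}\langle x_{l_{i-1}},x_{l_i}\rangle\Big)x_{l_r},\qquad l\le m.\tag{4}$$

Splitting off the first link of each chain gives

$$g(m,l)=x_l-\sum_{l\prec j\le m}\nu_j\langle x_l,x_j\rangle g(m,j).\tag{5}$$

Splitting off the last link gives, for $G_m=g(m,1)$,

$$G_m=x_1-\sum_{l\le m}\nu_l\varepsilon_lx_l,\qquad \varepsilon_l=\begin{cases}\langle x_l,G_{l-d-1}\rangle,&l>d+1,\\0,&l\le d+1.\end{cases}\tag{6}$$

We use (4) in both directions of time. With the *forward* choice $x_l=X(l)$, $\nu_l=\mu(l)$, iteration of (3) yields

$$W(n+d+1)=W(1)+\sum_{k=1}^n\mu(k)z(k)g(n,k).\tag{7}$$

With the *backward* choice $x_l=X(n+1-l)$, $\nu_l=\mu(n+1-l)$, it yields $e(n)=z(n)-\sum_{l\le n}\nu_l\varepsilon_lz(n+1-l)$. By (6) this is

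$$e(n)-v(n)=\langle h,G_n\rangle-\sum_{l\le n}\nu_l\varepsilon_l\,v(n+1-l).\tag{8}$$

## III. Assumptions and Idea of Proof

Put $\kappa=(2d+1)K$. We assume throughout:

**(A1)** The sequence $X=\{X(n)\}_{n\in\mathbb Z}$ is strictly stationary, and $\|X(n)\|^2\le K$.

**(A2)** $E\{v(n)\mid X\}=0$, and $E\{(\sum_kc_kv(k))^2\mid X\}\le\sigma^2\sum_kc_k^2$ for all finite real sequences $c_k$.

**(A3)** $0<\kappa\mu(n)\le1/2$ for all $n$.

Assumption (A1) requires neither ergodicity nor an invertible autocorrelation. Assumption (A2) covers zero-mean noise that is independent of the input and has power spectrum at most $\sigma^2$. The convergence theorem of [1] does not require (A2) or (A3), so our results do not contain it.

Let $R=E\{X(n)\otimes X(n)\}$ have eigenvalues $\lambda_j$ and an orthonormal eigenbasis $y_j$. The bounds are expressed through

$$Q(S)=\sum_j\min\{\lambda_j,1/S\}\le\min\{K,N/S\}.\tag{9}$$

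By *power-law steps* we mean $\mu(n)=a/(n+n_0)^\gamma$ with $a>0$, $n_0\ge0$ and $0\le\gamma\le1$.

For the backward choice, (8) and (A2) give

$$J(n)\le E\langle h,G_n\rangle^2+\sigma^2E\sum_{l\le n}\nu_l^2\varepsilon_l^2.\tag{10}$$

Equality holds for white noise of variance $\sigma^2$ that is independent of the input. The problem is thus to show that $G_m$ decays.

An arbitrary initial vector need not decay at any given rate, since the input may ignore its direction for a long time. But $G_m$ starts from an input vector, and a stationary sequence tends to revisit directions it has already taken. Suppose, for instance, that the inputs are basis vectors and each update erases one coordinate. Then $E\|G_m\|^2$ is the probability that the first symbol does not recur by time $m$. Kac's recurrence lemma [14] bounds this by $Q(m)$.

We need such a bound for arbitrary vectors and varying steps. By stationarity, shifting the data is equivalent in law to shifting the steps. We therefore compare two runs with the same data and shifted steps, and obtain an inequality with constant exactly one, which telescopes. Applying passivity to the difference between a signal and its shift is in the spirit of Zames and Falb [15]. Lemma 1 is a delayed form of the energy bounds of [12], [13].

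## IV. Proof of the Convergence Rates

**Lemma 1:** Let $\|x_l\|^2\le K$ and $0\le\kappa\nu_l\le1/2$.

(a) For every vector $y$ and all $k\le m$,

$$\sum_{l=k}^m\nu_l\langle y,g(m,l)\rangle^2\le\min\Big\{\|y\|^2,\ 2\sum_{l=k}^m\nu_l\langle y,x_l\rangle^2\Big\}.$$

(b) There are numbers $L_m\ge\|G_m\|^2$ such that

$$L_1=\|x_1\|^2,\qquad L_m+\nu_m\varepsilon_m^2\le L_{m-1},\qquad L_M\le\frac2M\sum_{m=1}^M\|G_m\|^2 .$$

Proof: See Appendix I.

**Lemma 2:** Suppose in addition that $\{x_l\}$ is stationary and that the steps are deterministic. Make one of the choices

$$\text{(D)}\quad t_l=\nu_l-\nu_{l+1},\quad \phi_l=1-\kappa\nu_l;\qquad\qquad\text{(I)}\quad t_l=\frac1{\nu_l}-\frac1{\nu_{l+1}},\quad\phi_l=\nu_l^2,$$

where (I) requires positive steps. Fix $y$ and put $F(l,m)=\phi_lE\langle y,g(m,l)\rangle^2$. Let $q_l=w_lt_l$, where $w_l$ is nonnegative and nondecreasing. Then

$$\sum_{l=1}^mq_l\{F(l,m)-F(l+1,m+1)\}\le0,\tag{11}$$

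$$q_1\sum_{m=1}^MF(1,m)\le\sum_{m=1}^M\sum_{l=2}^m(q_{l-1}-q_l)F(l,m)+\sum_{l=2}^{M+1}q_{l-1}F(l,M+1).\tag{12}$$

Proof: See Appendix II.

**Theorem 1:** Under (A1)–(A3), with power-law steps, for every $n\ge1$,

$$J(n)\le16\{\|h\|^2+\mu(1)\sigma^2\}\,Q(n\mu(n))+2\sigma^2\mu(n)\operatorname{tr}R.$$

Proof of Theorem 1:

If $n=1$, then $Q(\mu(1))=\operatorname{tr}R$ by (A3), and the claim is immediate. Let $n\ge2$. Both sides are continuous in $\gamma$, so we may assume $\gamma>0$.

Make the backward choice; the reversed input is again stationary. Put $M=\lfloor n/2\rfloor\ge n/3$ and $s=n+n_0$. Apply Lemma 2 with (I) and $w_l=1$. The numbers

$$t_l=\{(s+1-l)^\gamma-(s-l)^\gamma\}/a,\qquad 1\le l\le M,$$

are positive, and they are nondecreasing by concavity. The double sum in (12) is therefore nonpositive. Since $s-M\ge s/2$, we have

$$t_M\le\gamma(s-M)^{\gamma-1}/a\le2^{1-\gamma}t_1,\qquad \nu_{M+1}\le2^\gamma\nu_1.$$

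Hence (12) and Lemma 1(a) give

$$t_1\nu_1^2\sum_{m=1}^ME\langle y_j,G_m\rangle^2\le t_M\nu_{M+1}\sum_{l=2}^{M+1}\nu_lE\langle y_j,g(M+1,l)\rangle^2\le2t_1\nu_1\min\{1,4M\nu_1\lambda_j\}.$$

As $\nu_1=\mu(n)$, it follows that

$$\frac1M\sum_{m=1}^ME\langle y_j,G_m\rangle^2\le8\min\Big\{\lambda_j,\frac1{n\mu(n)}\Big\}.$$

Summing over $j$ and using Lemma 1(b), we obtain $EL_M\le16\,Q(n\mu(n))$.

Lemma 1(b) also gives $\|G_n\|^2\le L_M$ and

$$\sum_{l\le n}\nu_l^2\varepsilon_l^2\le2\mu(n)\sum_{l\le M}\nu_l\varepsilon_l^2+\mu(1)\sum_{M<l\le n}\nu_l\varepsilon_l^2\le2\mu(n)\|x_1\|^2+\mu(1)L_M.$$

Substitution in (10) completes the proof. Q.E.D.

For given $N$, $d$, $K$, $\sigma$ and steps, let $J^*(n)$ be the supremum of $J(n)$ over all data satisfying (A1), (A2) and $\|h\|\le B$.

**Theorem 2:** Assume (A3), and let $1\le N\le\infty$ and $n\ge1$.

(a) For every nonincreasing step sequence, some periodic input with uniformly random phase gives, with $v=0$ and $\|h\|=B$,

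$$J(n)\ge\frac{B^2}{40000}\min\Big\{K,\frac N{n\,\mu(\lceil n/2\rceil)}\Big\}.$$

(b) For power-law steps with $\mu(1)\sigma^2\le B^2$,

$$10^{-6}\Delta(n)\le J^*(n)\le32\,\Delta(n),\qquad \Delta(n)=B^2\min\Big\{K,\frac N{n\mu(n)}\Big\}+\sigma^2K\mu(n).$$

The upper bound follows from Theorem 1 and (9). The lower bounds are proved in Section V.

The delay enters Theorem 2 only through (A3). For the step $a/n$, the quantity $\Delta(n)$ does not tend to zero, even when $N=1$. For finite $N$, $\sigma>0$ and large $n$, the best value allowed by (b) has order $B\sigma\sqrt{KN/n}$. For $N\ge n$, part (a) shows that no nonincreasing step sequence obeying (A3) guarantees more than a constant-factor reduction of the trivial bound $KB^2$. An increasing sequence does much better.

**Theorem 3:** Assume (A1) and (A2). Fix $n\ge2$ and $0<\mu\le1/(2\kappa)$. Let the steps rise geometrically from $\mu/n$ to $\mu$:

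$$\mu(k)=\mu\rho^{\,n-k}\quad(1\le k\le n),\qquad\rho=n^{-1/(n-1)}.$$

Then, for every $N\le\infty$,

$$J(n)\le\frac{10\|h\|^2\ln n}{n\mu}+\sigma^2\mu\operatorname{tr}R.$$

Proof of Theorem 3:

Make the backward choice, so that $\nu_l=\mu\rho^{l-1}$ for $l\le n$, and set $\nu_{n+1}=0$. Apply (11) with (D), $y=h$, $w_l=1$ and $m=n$.

Because the last step vanishes, $F(l,n+1)=F(l,n)$ for $l\le n$. Call this number $F_l$. Also $F_n=(1-\kappa\nu_n)\langle h,Rh\rangle$ and $F(n+1,n+1)=\langle h,Rh\rangle$. We have $t_l=(1-\rho)\nu_l$ for $l<n$ and $t_n=\nu_n$. Thus (11) reads

$$(1-\rho)\sum_{l<n}\nu_l(F_l-F_{l+1})\le\kappa\nu_n^2\langle h,Rh\rangle .$$

Summation by parts turns this into

$$\mu F_1\le(\rho^{-1}-1)\sum_{l=2}^n\nu_lF_l+\nu_nF_n+\frac{\kappa\nu_n}{1-\rho}\,\nu_n\langle h,Rh\rangle.\tag{13}$$

Write $\rho=e^{-\delta}$ with $\delta=\ln n/(n-1)\in[1/n,\ln2]$. Then

$$\rho^{-1}-1\le\frac{3\delta}2\le\frac{3\ln n}n,\qquad 1-\rho\ge\frac\delta2\ge\frac1{2n}\ge\kappa\nu_n,\qquad\nu_n\langle h,Rh\rangle\le\frac{\|h\|^2}{2n}.$$

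The sum in (13) is at most $\|h\|^2$ by Lemma 1(a). Consequently

$$E\langle h,G_n\rangle^2\le2F_1\le\frac{2(3\ln n+1)\|h\|^2}{n\mu}\le\frac{10\|h\|^2\ln n}{n\mu}.$$

Finally, $\sum_l\nu_l^2\varepsilon_l^2\le\mu\|x_1\|^2$ by Lemma 1(b). Now use (10). Q.E.D.

Without noise, the choice $\mu=1/(2\kappa)$ gives $J(n)\le20(2d+1)K\|h\|^2\ln n/n$. With noise and large $n$, optimizing $\mu$ gives the order $B\sigma\sqrt{K\ln n/n}$.

The last theorem concerns the weights. Let $W^\circ$ be the run with the same input and no noise, and put $S_{k,n}=\sum_{j=k}^n\mu(j)$.

**Theorem 4:** Under (A1)–(A3), with power-law steps, the forward impulse response satisfies

$$E\|g(n,k)\|^2\le24\,Q(S_{k,n}),\tag{14}$$

and therefore

$$E\|W(n+d+1)-W^\circ(n+d+1)\|^2\le24\sigma^2\sum_{k=1}^n\mu(k)^2Q(S_{k,n}).\tag{15}$$

Conversely, let $k\le n$ and let $R$ be positive semidefinite with $\operatorname{tr}R\le K/2$. Then some input satisfying (A1) with autocorrelation $R$ has $E\|g(n,k)\|^2\ge Q(S_{k,n})/16$.

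Proof of Theorem 4:

Again assume $\gamma>0$ by continuity. Renumber time so that $k$ becomes $1$. Then $\nu_l=a(l+s)^{-\gamma}$ with $s\ge0$, and $g(n,k)=G_M$ with $M=n-k+1$. Use (D), for which $1/2\le\phi_l\le1$. The formula $t_l=a\gamma\int_{l+s}^{l+s+1}r^{-\gamma-1}dr$ shows that

$$t_l/t_{l+1}\ge1+1/(l+1+s).\tag{16}$$

We apply (12) twice, with $y=y_j$.

First take $q_l=1$, which (16) permits. Put $b_l=\langle y_j,g(M+1,l)\rangle$. By Lemma 1(a), all tail sums of $\nu_l(b_l^2-2\langle y_j,x_l\rangle^2)$, $l\le M+1$, are nonpositive. Abel summation with the nondecreasing weights $1/\nu_l$ gives $\sum_{l=2}^{M+1}Eb_l^2\le2M\lambda_j$. Hence

$$\sum_{m\le M}F(1,m)\le2M\lambda_j.\tag{17}$$

Next put $P=M+1+s$ and $q_l=P\nu_{M+1}+\sum_{i=l+1}^{M+1}\nu_i$. The sequence $(l+s)\nu_l$ is nondecreasing, so

$$q_l/q_{l+1}=1+\nu_{l+1}/q_{l+1}\le1+1/(l+1+s).$$

By (16), $q_l/t_l$ is nondecreasing. Also $q_{l-1}-q_l=\nu_l$ and $q_{l-1}\le2P\nu_l$. Thus (12) and Lemma 1(a) give $q_1\sum_{m\le M}F(1,m)\le M+2P\le3P$.

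Let $S'=\sum_{i=2}^{M+1}\nu_i\ge S_{k,n}/2$. Since $(1+s)S'\le M(1+s)\nu_2\le MP\nu_{M+1}$, we have $PS'\le Mq_1$. Therefore

$$\sum_{m\le M}F(1,m)\le6M/S_{k,n}.\tag{18}$$

By (17) and (18), $M^{-1}\sum_{m\le M}E\langle y_j,G_m\rangle^2\le12\min\{\lambda_j,1/S_{k,n}\}$. Summing over $j$ and using Lemma 1(b) proves (14). Inequality (15) follows from (7) on applying (A2) in each coordinate. The converse is proved in Section V. Q.E.D.

For the step $a/n$ and finite $N$, the right side of (15) is $O(\sigma^2aN/\ln n)$. So with this step the weight noise has a universal rate, although the learning curve has none.

## V. Worst-Case Inputs

**Bursts.** Let $v=0$ and $V_k=W(k+d)-W_{opt}$, with $V_k=-h$ for $k\le1$. Then

$$e(k)=-\langle X(k),V_{k-d}\rangle,\qquad V_{k+1}=V_k+\mu(k)e(k)X(k).$$

A *burst* is a run of instants, beginning at $k_0$, on which $X(k)=\sqrt\lambda f$ with $\|f\|=1$ and $\lambda\le K$. We require the input to vanish at all positive times among the $d$ instants before $k_0$. During a burst $V_k=V_{k_0}-(1-\xi_k)\langle f,V_{k_0}\rangle f$, where

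$$\xi_{k+1}=\xi_k-p_k\xi_{k-d},\qquad p_k=\lambda\mu(k)\le\frac1{4d+2},\qquad\xi_k=1\ \ (k\le k_0).$$

By induction, $0\le(1-2p_k)\xi_k\le\xi_{k+1}\le(1-p_k)\xi_k$. Indeed, the earlier inequalities imply $\xi_k\le\xi_{k-d}\le2\xi_k$, because $(1-\frac1{2d+1})^d\ge\frac12$. Two facts follow.

(i) The burst maps $V$ to $V-\theta\langle f,V\rangle f$, where $1-\exp(-\sum p_k)\le\theta\le1$.

(ii) If $n$ lies in the burst and $\sum_{k=k_0}^np_k\le1/2$, then $|e(n)|\ge\frac12\sqrt\lambda\,|\langle f,V_{k_0}\rangle|$.

**Proof of Theorem 2(a).** Take $V_1=Bf_0$ for a unit vector $f_0$, and put

$$\mu=\mu(\lceil n/2\rceil),\qquad\Lambda=\min\Big\{K,\frac N{n\mu}\Big\},\qquad\ell=\Big\lceil\frac1{\mu\Lambda}\Big\rceil,\qquad\tau=2(\ell+d).$$

By (A3), $1/(\mu\Lambda)\ge4d+2$. Hence $d<\ell\le2/(\mu\Lambda)$ and $\tau\le4\ell$. Also $\ell\ge n/N$.

*Case $n\le6\tau$.* Here $1/(n\mu)\ge\Lambda/48$. Let $\lambda=\min\{K,1/(2n\mu)\}\ge\Lambda/96$. Let the input alternate between $n$ copies of $\sqrt\lambda f_0$ and $n$ zeros, with uniformly random phase. With probability at least $1/4$, a burst starts in $[\lceil n/2\rceil,n]$ and all earlier inputs at positive times vanish. By (ii), $J(n)\ge\lambda B^2/16\ge B^2\Lambda/1536$.

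*Case $n>6\tau$.* The input will store part of the initial error in another coordinate and read it back at time $n$. Put

$$m=\lfloor(n-1)/\tau\rfloor-1\ge5,\qquad\lambda=1/(2\ell\mu)\in[\Lambda/4,K].$$

Since $m+1\le n/\ell\le N$, we can extend $f_0$ to an orthonormal set $f_0,\dots,f_m$. Divide time into slots of length $\tau$ that use $f_1,\dots,f_m$ cyclically. A slot that uses $f_j$ consists, in order, of

1. a *read burst* of $\ell$ copies of $\sqrt\lambda f_j$, followed by $d$ zeros;
2. a *write burst* of $\ell$ copies of $\sqrt\lambda(f_0+f_j)/\sqrt2$, followed by $d$ zeros.

Choose the phase uniformly over the period $m\tau$. Number the slots so that slot 1 starts at time $1+U$, where $U$ is uniform on $\{0,\dots,\tau-1\}$. Then $n$ lies in slot $m+1$ or $m+2$, at a uniformly distributed position. With probability $\ell/\tau\ge1/4$ it lies in a read burst. The coordinate being read was last changed in slot 1 or 2.

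Slots 0, 1 and 2 use distinct vectors $f_j$, whose coordinates are initially zero, so their read bursts do nothing. By (i), each of their write bursts changes the $f_0$-coordinate from $c$ to $c(1-\theta/2)\ge c/2$ and stores $-\theta c/2$ along $f_j$. This also holds for the possibly truncated slot 0.

Before the writes of slots 1 and 2 we therefore have $c\ge B/4$. These slots end before $3\tau<n/2$, so their steps are at least $\mu$, and $\theta\ge1-e^{-1/2}>1/3$. Each of the two stored values thus has modulus at least $B/24$.

The read burst containing $n$ starts after $n/2$, where the steps are at most $\mu$. Hence $\sum p_k\le\ell\lambda\mu=1/2$, and (ii) gives $|e(n)|\ge\sqrt\lambda B/48$. It follows that

$$J(n)\ge\frac14\cdot\frac\Lambda4\cdot\frac{B^2}{48^2}>\frac{B^2\Lambda}{40000}.\qquad\text{Q.E.D.}$$

For finite $N$, an arbitrarily small perturbation of these inputs, over a multiple of the period, makes all the vectors nonzero and makes them span the space. The perturbed data satisfy all three data assumptions of [1], and $J(n)$ changes continuously. Those assumptions alone therefore do not improve the worst case.

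**Proof of Theorem 2(b).** Now write $\mu=\mu(n)$ and $\Lambda=\min\{K,N/(n\mu)\}$. Since $\mu(\lceil n/2\rceil)\le2\mu$, part (a) gives $J^*(n)\ge B^2\Lambda/80000$.

If $nK\mu<2$, then $\Lambda\ge K/2$ and $\sigma^2K\mu\le B^2K$. So $\Delta(n)\le3B^2\Lambda$, which suffices.

If $nK\mu\ge2$, take $h=0$, the constant input $\sqrt Kf_0$, and white noise of variance $\sigma^2$. Put $\ell=\lceil1/(4K\mu)\rceil\le n/8+1$. By (A3), $d+1\le n/4$, so $d+1+\ell\le n$. For the backward choice, (6) gives $G_m=\sqrt K\xi_mf_0$ with

$$\xi_m=1-K\sum_{d+1<l\le m}\nu_l\xi_{l-d-1}.$$

We have $\nu_l\le2\mu$ for $l\le\ell$, and $2K\mu(\ell-1)\le1/2$. By induction, $1/2\le\xi_m\le1$ for $m\le\ell$. Thus $\varepsilon_l\ge K/2$ for $d+1<l\le d+1+\ell$. The equality case of (10) gives

$$J(n)\ge\sigma^2\ell\mu^2K^2/4\ge\sigma^2K\mu/16.$$

The larger of the two lower bounds is at least $\Delta(n)/160000$. Q.E.D.

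**Proof of the converse in Theorem 4.** Write $S=S_{k,n}$. First let the inputs be independent and identically distributed, with an autocorrelation $R'$ that has eigenvalues $\lambda_j'$. By (6), $E\{g(m,k)\mid X(k)\}=D_mX(k)$. Here $D_m=I$ for $k\le m\le k+d$, and afterwards

$$D_m=D_{m-1}-\mu(m)R'D_{m-d-1}.$$

On an eigenvector with $\lambda_j'S\le1/2$, induction keeps $D_m$ in $[1/2,1]$ up to time $n$. Jensen's inequality gives

$$E\|g(n,k)\|^2\ge\frac14\sum_{j:\ \lambda_j'S\le1/2}\lambda_j'.\tag{19}$$

Now let $\lambda_j'=\min\{\lambda_j,1/(2S)\}$ and toss one fair coin. On heads, use independent inputs equal to $\sqrt Ky_j$ with probability $\lambda_j'/K$, and to zero otherwise. On tails, use the probabilities $(2\lambda_j-\lambda_j')/K$ instead. This input is stationary with autocorrelation $R$. By (19), $E\|g(n,k)\|^2\ge\frac18\sum_j\lambda_j'\ge Q(S)/16$. Q.E.D.

## VI. Conclusion

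Under the noise and step-size conditions (A2) and (A3), boundedness and stationarity of the input suffice to bound the DLMS learning curve at every iteration. For power-law steps with $\mu(1)\sigma^2\le B^2$, we have determined the worst case within absolute constants. Nonincreasing steps pay a factor $N$ in the transient, because a dependent input can store the initial error and return it at a chosen time. A geometrically increasing step, designed for that time, reduces the factor to $\ln n$. We do not know whether a deterministic step sequence can remove this logarithm, or whether tapped-delay-line inputs attain the factor $N$.

## Appendix I

We prove Lemma 1. For any real numbers $p_k,\dots,p_m$,

$$2\sum_{k\le l\prec j\le m}p_lp_j\langle x_l,x_j\rangle\ge\Big\|\sum_{l=k}^mp_lx_l\Big\|^2-\kappa\sum_{l=k}^mp_l^2.\tag{I-1}$$

Indeed, the terms of the squared norm that are missing on the left have $|l-j|\le d$, and each is at most $K(p_l^2+p_j^2)/2$.

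(a) Put $b_l=\langle y,g(m,l)\rangle$ and $p_l=\nu_lb_l$. By (5),

$$b_l=\langle y,x_l\rangle-\sum_{l\prec j\le m}p_j\langle x_l,x_j\rangle.\tag{I-2}$$

Multiply by $2p_l$, sum over $k\le l\le m$, and use (I-1) and $\kappa\nu_l\le1/2$. This gives

$$\frac32\sum\nu_lb_l^2\le2\Big\langle y,\sum p_lx_l\Big\rangle-\Big\|\sum p_lx_l\Big\|^2 .$$

The right side is at most $\|y\|^2$. It is also at most $2\sum\nu_lb_l\langle y,x_l\rangle\le\sum\nu_l(b_l^2+\langle y,x_l\rangle^2)$. Both bounds follow.

(b) Put $c_l=\nu_l\varepsilon_l$, with $c_l=0$ for $l\le d+1$, and define

$$L_m=\|G_m\|^2+K\sum_{i=0}^{d-1}(d-i)c_{m-i}^2 .$$

For $m\le d+1$ we have $L_m=\|x_1\|^2$. For $m>d+1$, (6) gives

$$G_m=G_{m-1}-c_mx_m,\qquad\langle x_m,G_{m-1}\rangle=\varepsilon_m-\sum_{i=1}^dc_{m-i}\langle x_m,x_{m-i}\rangle .$$

Expanding the square, we obtain

$$\|G_m\|^2-\|G_{m-1}\|^2\le-2\nu_m\varepsilon_m^2+K(d+1)c_m^2+K\sum_{i=1}^dc_{m-i}^2 .$$

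The second term of $L_m$ changes by $Kdc_m^2-K\sum_{i=1}^dc_{m-i}^2$. Hence

$$L_m-L_{m-1}\le-(2-\kappa\nu_m)\nu_m\varepsilon_m^2\le-\nu_m\varepsilon_m^2 .$$

Finally, $c_l^2\le K\nu_l^2\|G_{l-d-1}\|^2$ for $l>d+1$, and $K^2\nu_l^2d(d+1)/2\le1$. Therefore

$$ML_M\le\sum_{m\le M}L_m\le\sum_{m\le M}\|G_m\|^2+\frac{Kd(d+1)}2\sum_{l\le M}c_l^2\le2\sum_{m\le M}\|G_m\|^2.\qquad\text{Q.E.D.}$$

## Appendix II

We prove Lemma 2. Fix $m$. Let $b_l$ solve (I-2), and let $b_l'$ solve the same equation, on the same data, with the steps $\nu_l'=\nu_{l+1}$. Put $p_l=\nu_lb_l-\nu_l'b_l'$. Subtraction gives

$$b_l-b_l'=-\sum_{l\prec j\le m}p_j\langle x_l,x_j\rangle .$$

By (I-1), for every $k\le m$,

$$\sum_{l=k}^m\{2p_l(b_l-b_l')-\kappa p_l^2\}\le0.\tag{II-1}$$

Dropping the index $l$, we can expand the summand in two ways:

$$2p(b-b')-\kappa p^2=(\nu-\nu')\{(1-\kappa\nu)b^2-(1-\kappa\nu')b'^2\}+(\nu+\nu'-\kappa\nu\nu')(b-b')^2,$$

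and, for positive steps,

$$2p(b-b')-\kappa p^2=\Big(\frac1\nu-\frac1{\nu'}\Big)(\nu^2b^2-\nu'^2b'^2)+\Big(\frac1\nu+\frac1{\nu'}-\kappa\Big)p^2 .$$

In each identity the last term is nonnegative. So, for either (D) or (I),

$$\sum_{l=k}^mt_l(\phi_lb_l^2-\phi_{l+1}b_l'^2)\le0.\tag{II-2}$$

By (4), replacing every $x_i$ by $x_{i+1}$ turns $b_l'$ into $\langle y,g(m+1,l+1)\rangle$. Stationarity therefore gives $\phi_{l+1}Eb_l'^2=F(l+1,m+1)$. Take expectations in (II-2), multiply by $w_k-w_{k-1}\ge0$ with $w_0=0$, and sum over $1\le k\le m$. This proves (11).

To obtain (12), put $H(m)=\sum_{l=2}^mq_{l-1}F(l,m)$, so that $H(1)=0$. Inequality (11) states that

$$q_1F(1,m)\le\sum_{l=2}^m(q_{l-1}-q_l)F(l,m)+H(m+1)-H(m).$$

Summing over $1\le m\le M$ gives (12). Q.E.D.
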